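\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newenvironment{asm}[1]{\par\medskip\noindent\textbf{Assumption #1} \itshape}{\par\medskip}
\newcommand{\W}{\mathsf{W}_2}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\operatorname{E}}

\begin{document}

\title{Sharp Conditions on the Simulation Mechanism in Uniform-in-Parameters Non-Parametric Maximum Likelihood Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Indirect inference applies a density estimator to samples that are simulated, for all parameter values, from one set of $k$ random draws. We determine how rough the simulation mechanism may be when the estimator maximizes the likelihood over a Sobolev ball of order $t>1/2$ on the unit interval and the model densities are uniformly interior to the constraint set. For mechanisms with a concave modulus of continuity $\omega$, up to a random factor with finite $a$-th moment, the $L^2$-rate $k^{-t/(2t+1)}$ is guaranteed uniformly in the parameters if and only if $\omega(\delta)=O(|\log\delta|^{-1-1/a})$. For continuous mechanisms and $t>3/2$, the uniform Donsker-type theorem over Sobolev balls of order $s>3/2$ holds if and only if the simulated sample mean satisfies the functional central limit theorem. Neither bound $3/2$ can be relaxed. Under that central limit theorem alone, the best uniform $L^2$-rate that can be guaranteed by applying one estimator to each simulated sample is $k^{-t/(2t+3)}$. Maximum likelihood attains it if and only if $t>3/2$; for $t<3/2$ its worst-case rate is $k^{-(2t+1)/16}$.
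\end{abstract}

\section{Introduction}

Let $\{p_\theta:\theta\in\Theta\}$ be a family of densities that cannot be evaluated but can be simulated: there is a map $\rho$ such that $\rho(V_i,\theta)$ has density $p_\theta$ when $V_i$ has a known law $\mu$. Indirect inference draws $V_1,\dots,V_k$ once and computes an auxiliary estimator from each of the samples $X_i(\theta)=\rho(V_i,\theta)$, $i\le k$. It then selects the $\theta$ whose estimator is closest to the one computed from the data. The selected $\theta$ depends on the draws, so the auxiliary estimator has to be accurate for all $\theta$ simultaneously.

Gach and P\"otscher (2011) establish this for the non-parametric maximum likelihood (NPML) estimator $\tilde p_k(\theta)$ over a Sobolev ball of order $t>1/2$. They prove
\begin{equation}
\sup_{\theta\in\Theta}\|\tilde p_k(\theta)-p_\theta\|_2=O_\mu(k^{-t/(2t+1)}), \label{rate}
\end{equation}
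and they show that the process
\begin{equation}
(\theta,f)\mapsto\sqrt k\int(\tilde p_k(\theta)-p_\theta)f \label{proc}
\end{equation}
has a Gaussian limit in $\ell^\infty(\Theta\times\mathcal F)$ if $\mathcal F$ is a Sobolev ball of order $s>1/2$. Both results assume that $\rho$ is H\"older continuous in $\theta$, with a H\"older constant that has some finite moment. Under this assumption uniformity in $\theta$ costs nothing: the rate and the range $\min(s,t)>1/2$ are those obtained by Nickl (2007) for a single sample.

Here we determine how far the assumption on $\rho$ can be weakened. We call $\rho$ a \emph{Donsker mechanism} if $\{\rho(\cdot,\theta):\theta\in\Theta\}$ is a $\mu$-Donsker class, that is, if the simulated \emph{sample mean} satisfies the central limit theorem in $\ell^\infty(\Theta)$. For models on the unit interval that are uniformly interior to the set over which the likelihood is maximized, we find the following.

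\begin{enumerate}
\item Consider the mechanisms with $|\rho(v,\theta)-\rho(v,\theta')|\le R(v)\,\omega(\|\theta-\theta'\|)$, where $\omega$ is a concave modulus and $\int R^a d\mu<\infty$. Then (\ref{rate}) holds for all of them if and only if $\omega(\delta)=O(|\log\delta|^{-1-1/a})$. The threshold does not depend on $t$. Beyond it, no other estimator guarantees this rate either (Theorems \ref{modup} and \ref{modlow}).

\item Let $\min(s,t)>3/2$. Then (\ref{proc}) has a Gaussian limit for every Donsker mechanism, and for continuous mechanisms the Donsker property is also necessary (Theorem \ref{donsker}). If $\min(s,t)\le3/2$, there is a continuous Donsker mechanism for which (\ref{proc}) is not even bounded in probability. For $t\le3/2$ this happens already for the single function $f(x)=x$ (Theorem \ref{low}).

\item Over Donsker mechanisms, the best uniform $L^2$-rate that an estimator can guarantee is $k^{-t/(2t+3)}$. The worst-case rate of the NPML-estimator is
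\begin{equation}
r_k=\begin{cases}
k^{-(2t+1)/16}&\text{if }1/2<t<3/2,\\
(k^{-1}\log k)^{1/4}&\text{if }t=3/2,\\
k^{-t/(2t+3)}&\text{if }t>3/2
\end{cases}\label{rk}
\end{equation}
(Theorems \ref{rateup} and \ref{low}). Since $16t-(2t+1)(2t+3)=(2t-1)(3-2t)$, maximum likelihood is rate-optimal if and only if $t>3/2$.
\end{enumerate}

An estimator here means a rule that is applied to each simulated sample and does not depend on $\theta$, as in indirect inference.

All lower bounds come from one construction. As $\theta$ varies, the mechanism redraws the observations in a short interval exponentially many times. This hardly moves the sample mean, yet for some $\theta$ the sample looks as if it came from another density. If $t\le3/2$, the NPML-estimator suffers further. It spends part of its Sobolev norm on fitting the redrawn observations and therefore oversmooths elsewhere.

Some related work should be mentioned. Nickl and P\"otscher (2010) study indirect inference with spline estimators, also under a H\"older condition on $\rho$. For finitely many simulated moments, the use of empirical process conditions in place of smoothness goes back to Pakes and Pollard (1989). Bartl and Mendelson (2023) bound the error of empirical distribution functions uniformly over a class of functions. Boedihardjo (2024) does so for the Wasserstein distance and linear functionals, and Proposition \ref{wass}(a) below is his argument in our setting. Chao and Dobriban (2023) find minimax rates for pointwise density estimation under i.i.d.\ Wasserstein contamination; the scaling behind our exponent $1+1/a$ also appears in their rates. In our problem, by contrast, every single sample has exactly the right law. Finally, Birg\'e and Massart (1993) showed that minimum contrast estimators can be suboptimal when the entropy integral of the model diverges. Here that integral is finite, and the loss is caused by the reuse of the draws.

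Sections \ref{sec2} and \ref{sec3} fix notation and assumptions. The upper bounds are in Section \ref{sec4} and the lower bounds in Section \ref{sec5}. Section \ref{sec6} applies the upper bounds to simulation-based minimum distance estimators. Four auxiliary results are proved in the appendices.

\section{Preliminaries and Notation}\label{sec2}

Throughout, $\Omega=(0,1)$. Integrals without a specified measure are Lebesgue integrals, and $\|\cdot\|_2$ and $\|\cdot\|_\Omega$ are the $L^2$-norm and the sup-norm on $\Omega$. We write $\lesssim$ for inequality up to a constant factor and $\asymp$ if this holds in both directions. The symbols $O_\mu$ and $o_\mu$ refer to outer probability. ``With high probability'' means on events whose probability tends to $1$.

\subsection{Sobolev Spaces}

The Sobolev space $\W^s=\W^s(\Omega)$ carries the inner product
\[
\langle f|g\rangle_{s,2}=\sum_{i=0}^{\lfloor s\rfloor}\int_\Omega f^{(i)}g^{(i)}
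+\int_\Omega\!\int_\Omega\frac{(f^{(\lfloor s\rfloor)}(x)-f^{(\lfloor s\rfloor)}(y))(g^{(\lfloor s\rfloor)}(x)-g^{(\lfloor s\rfloor)}(y))}{|x-y|^{1+2(s-\lfloor s\rfloor)}}\,dx\,dy,
\]
where the last term is omitted for integer $s$. The norm is $\|\cdot\|_{s,2}$. Note that $\langle1|f\rangle_{s,2}=\int f$. For $s>1/2$ we use continuous versions.

We need the following standard facts; see Lions and Magenes (1972) and Gach and P\"otscher (2011, Proposition 1 and Lemma 34). For $s>1/2$, the space $\W^s$ is a multiplication algebra and $\|f\|_\Omega\lesssim\|f\|_{s,2}$. The reciprocals of a bounded set of functions with a common positive lower bound again form a bounded set. The unit ball has sup-norm metric entropy $\lesssim\varepsilon^{-1/s}$, and for $s>3/2$ it is totally bounded in $\mathsf C^1[0,1]$. Furthermore,
\begin{equation}
\|f\|_{r,2}\lesssim\|f\|_2^{1-r/s}\|f\|_{s,2}^{r/s}\qquad(0\le r\le s).\label{interp}
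\end{equation}
For $1/2<r<1$ and an interval $J\subseteq\Omega$, Morrey's inequality states
\begin{equation}
\sup_{x,y\in J}|f(x)-f(y)|^2\lesssim|J|^{2r-1}[f]_{r,J}^2,\qquad
[f]_{r,J}^2=\int_J\!\int_J\frac{|f(x)-f(y)|^2}{|x-y|^{1+2r}}\,dx\,dy.\label{morrey}
\end{equation}

Fix an extension operator to $\mathbb R$ that is bounded for all Sobolev norms. For $N\ge1$, let $f_N$ be obtained by restricting the Fourier transform of the extension of $f$ to $[-N,N]$. Plancherel's theorem and the Cauchy-Schwarz inequality give, for $0\le s\le t$,
\begin{equation}
\begin{aligned}
\|f-f_N\|_2&\lesssim N^{-s}\|f\|_{s,2}, &\|f_N\|_{t,2}&\lesssim N^{t-s}\|f\|_{s,2},\\
\|f_N'\|_\Omega&\lesssim N^{3/2}\|f\|_2, &\qquad\|(f-f_N)'\|_\Omega&\lesssim N^{3/2-s}\|f\|_{s,2},
\end{aligned}\label{trunc}
\end{equation}
where the last bound requires $s>3/2$.

Two further facts follow from the definition of the inner product. If $0<\epsilon<\operatorname{dist}(s,\mathbb Z)$, the Cauchy-Schwarz inequality yields
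\begin{equation}
|\langle f|g\rangle_{s,2}|\le\|f\|_{s-\epsilon,2}\|g\|_{s+\epsilon,2}.\label{cs}
\end{equation}
For $0\ne u\in C_c^\infty(\mathbb R)$, $x_0\in\Omega$ and $s>0$, a change of variables shows that the limit
\begin{equation}
\lim_{b\to0}b^{s-1/2}\|u((\cdot-x_0)/b)\|_{s,2}\label{scale}
\end{equation}
exists and is positive and finite.

\subsection{Distances Between Measures}

We identify an integrable function with the signed measure of which it is a density. For a finite signed measure $\nu$ on $\Omega$ and $s>1/2$, put $\nu f=\int f d\nu$ and
\[
\|\nu\|_{-s}=\sup\{|\nu f|:\|f\|_{s,2}\le1\}.
\]
The Wasserstein distance $W(P,P')$ of two probability measures on $\Omega$ is the supremum of $(P-P')f$ over all $1$-Lipschitz $f$. It equals the $L^1$-distance of their distribution functions.

\section{The Framework and Assumptions}\label{sec3}

Fix $t>1/2$ and $0\le\zeta<1<D$, and let
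\[
\mathcal P(t,\zeta,D)=\Big\{p\in\W^t:\ \int p=1,\ \inf_\Omega p\ge\zeta,\ \|p\|_{t,2}\le D\Big\}.
\]
For any $x_1,\dots,x_k\in\Omega$, the function $p\mapsto\sum_i\log p(x_i)$ has a unique maximizer $\hat p$ over this set. The maximizer depends measurably on the points and satisfies $\|\hat p\|_{t,2}=D$ (Gach and P\"otscher 2011, Theorem 5).

Let $\Theta\subseteq\mathbb R^m$ be compact and let $(V,\mathcal V,\mu)$ be a probability space. A \emph{mechanism} is a map $\rho:V\times\Theta\to\Omega$ such that $\rho(\cdot,\theta)$ is measurable and has density $p_\theta$ under $\mu$. To avoid measurability problems, we require the class $\mathcal R=\{\rho(\cdot,\theta):\theta\in\Theta\}$ to have a countable subclass that is sequentially dense under pointwise convergence.

Let $V_1,V_2,\dots$ be the coordinates of $(V,\mathcal V,\mu)^{\mathbb N}$, and let $\mu_k$ be the empirical measure of the first $k$. The simulated sample $X(\theta)=(\rho(V_i,\theta))_{i\le k}$ has empirical measure $\PP_{\theta,k}$ and NPML-estimator $\tilde p_k(\theta)$. We put
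\[
\nu_{\theta,k}=\PP_{\theta,k}-p_\theta,\qquad w_k=\sup_{\theta\in\Theta}W(\PP_{\theta,k},p_\theta).
\]
An \emph{estimator} is a sequence of measurable maps $T_k:\Omega^k\to L^2(\Omega)$. It may be chosen with full knowledge of the model and the mechanism.

Our two assumptions on the model are those under which Gach and P\"otscher (2011, Theorems 12 and 15) treat (\ref{rate}) and (\ref{proc}), respectively. The second implies the first. [The labels are ours.]

\begin{asm}{P.1}
Every $p_\theta$ lies in $\mathcal P(t,\zeta,D)$, and $\inf_{x,\theta}p_\theta(x)>0$.
\end{asm}

\begin{asm}{P.2}
Every $p_\theta$ lies in $\W^t$, $\inf_{x,\theta}p_\theta(x)>\zeta$, and $\sup_\theta\|p_\theta\|_{t,2}<D$.
\end{asm}

We consider three assumptions on the mechanism. A \emph{modulus} is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Let $\omega$ be a modulus and $a>0$.

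\begin{asm}{R.1}
The map $\rho(v,\cdot)$ is continuous for each $v$.
\end{asm}

\begin{asm}{R.2$(\omega,a)$}
There is a measurable $R:V\to(0,\infty)$ with $\int R^ad\mu<\infty$ such that $|\rho(v,\theta)-\rho(v,\theta')|\le R(v)\,\omega(\|\theta-\theta'\|)$ for all $v,\theta,\theta'$.
\end{asm}

\begin{asm}{R.3}
The class $\mathcal R$ is $\mu$-Donsker.
\end{asm}

Gach and P\"otscher (2011) assume R.2$(\omega,a)$ with $\omega(\delta)=\delta^\gamma$. Assumption R.3 also admits discontinuous mechanisms. An example is $Z_1 1\{U\le\theta\}+Z_2 1\{U>\theta\}$, the usual way to simulate a mixture.

\section{Non-Parametric Maximum Likelihood Estimators}\label{sec4}

\subsection{Deterministic Bounds}

In this subsection $x_1,\dots,x_k\in\Omega$ are arbitrary points with empirical measure $\PP_k$ and NPML-estimator $\hat p$. For a given $p\in\mathcal P(t,\zeta,D)$ we write
\[
\nu=\PP_k-p,\qquad e=\hat p-p,\qquad w=W(\PP_k,p)\in(0,1].
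\]

\begin{lem}\label{basic}
Suppose $\inf\hat p\ge\chi>0$, and let $g=e/\hat p$. Then, with $C$ depending only on $t,D,\chi$,
\[
\|g\|_{t,2}\le C,\qquad\|g\|_2\le C\|e\|_2,\qquad\|e\|_2^2\le C\,\nu g,\qquad0\le\PP_kg\le\nu g .
\]
\end{lem}

\begin{proof}
The first two bounds follow from Section \ref{sec2}. The log-likelihood has a non-positive derivative at $\hat p$ in the direction $p-\hat p$, which means $\PP_kg\ge0$. Since $p=\hat p-e$ and $\int e=0$, we have $\PP_kg=\nu g-\int e^2/\hat p$. As $\|\hat p\|_\Omega\lesssim D$, the other bounds follow.
\end{proof}

Define the increasing function
\[
\Lambda(w)=\begin{cases}
w^{(2t+1)/4}&\text{if }t<3/2,\\
w\,(1+|\log w|)^{1/2}&\text{if }t=3/2,\\
w^{4t/(2t+3)}&\text{if }t>3/2,
\end{cases}
\]
so that $\Lambda(k^{-1/2})\asymp r_k^2$. For $t\le3/2$ the elements of $\W^t$ need not be Lipschitz. Nevertheless $w$ controls $\|\nu\|_{-t}$, because $\nu$ is bounded from below. [One-sided bounds are used in a similar way for scalar conservation laws; see Nessyahu and Tadmor (1992).] The next lemma is proved in Appendix \ref{appA}.

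\begin{lem}\label{onesided}
If $t\le3/2$, then $\|\nu\|_{-t}\le C\Lambda(w)$, where $C$ depends only on $t$ and $D$.
\end{lem}

The following proposition is used for both the upper and the lower bounds. The idea of bounding the score by means of an interior point is due to Nickl (2007, Lemma 4).

\begin{prop}\label{det}
Let $\alpha>0$, $\inf p\ge\zeta+2\alpha$ and $\|p\|_{t,2}\le D-\alpha$. There are positive constants $w_0$ and $C$, depending only on $t,\zeta,D,\alpha$, such that the following holds if $w\le w_0$. We have $\inf\hat p>\zeta+\alpha$, and there is a $\kappa\ge0$ with
\begin{align}
\PP_k(g/\hat p)&=\kappa\langle\hat p|g\rangle_{t,2}&&\text{for all }g\in\W^t\text{ with }\textstyle\int g=0,\label{foc}\\
(\PP_k-\hat p)f&=\kappa\big\langle\hat p\,\big|\,(f-\textstyle\int f\hat p)\hat p\big\rangle_{t,2}&&\text{for all }f\in\W^t.\label{foc2}
\end{align}
Moreover,
\begin{equation}
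\|e\|_2^2+\kappa\le C\Lambda(w)\qquad\text{and}\qquad\|\PP_k-\hat p\|_{-t}\le C\kappa.\label{detb}
\end{equation}
\end{prop}

\begin{proof}
At first let $\hat p$ denote the maximizer over the smaller set $\mathcal P(t,\zeta+\alpha,D)$, to which Lemma \ref{basic} applies. We claim that
\begin{equation}
\|e\|_2^2\lesssim\nu(e/\hat p)\lesssim\Lambda(w).\label{claim}
\end{equation}
For $t\le3/2$ this follows from Lemma \ref{onesided}. For $t>3/2$, use (\ref{trunc}) with $N=w^{-2/(2t+3)}$ to get
\[
\|e\|_2^2\lesssim\nu(e/\hat p)\le w\|(e/\hat p)'\|_\Omega\lesssim w\big(N^{3/2}\|e\|_2+N^{3/2-t}\big)=N^{-t}\|e\|_2+N^{-2t}.
\]
Hence $\|e\|_2\lesssim N^{-t}$, and (\ref{claim}) holds because $N^{-2t}=\Lambda(w)$.

By (\ref{interp}) and (\ref{claim}), $\|e\|_\Omega<\alpha$ if $w_0$ is small. Then $\inf\hat p>\zeta+\alpha$. Every segment from $\hat p$ to a point of $\mathcal P(t,\zeta,D)$ therefore starts inside the smaller set. By concavity, $\hat p$ is also the maximizer over $\mathcal P(t,\zeta,D)$.

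The only active inequality constraint at $\hat p$ is the bound on the norm. Its derivative does not vanish on $\{\int g=0\}$, since $\langle\hat p|e\rangle_{t,2}\ge D^2-D(D-\alpha)=D\alpha$. The Lagrange multiplier rule gives (\ref{foc}). Taking $g=e$ yields
\[
\kappa D\alpha\le\PP_k(e/\hat p)\le\nu(e/\hat p)\lesssim\Lambda(w).
\]
Taking $g=(f-\int f\hat p)\hat p$ yields (\ref{foc2}). This implies the second bound in (\ref{detb}), because $\W^t$ is an algebra.
\end{proof}

\subsection{Rates of Convergence}

We first show that a logarithmic modulus suffices for (\ref{rate}).

\begin{thm}\label{modup}
Let Assumptions P.1 and R.2$(\omega,a)$ hold, where
\begin{equation}
\omega(\delta)=O(|\log\delta|^{-1-1/a})\quad\text{as }\delta\to0.\label{crit}
\end{equation}
Then $\sup_\theta\|\tilde p_k(\theta)-p_\theta\|_{s,2}=O_\mu(k^{-(t-s)/(2t+1)})$ for $0\le s<t$.
\end{thm}

\begin{proof}
By (\ref{interp}) it suffices to treat $s=0$. Put $\delta=k^{-t/(2t+1)}$ and
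\[
\mathcal G=\{g:\|g\|_{t,2}\le1,\ \|g\|_2\le\delta\},\qquad S_k=\sup_{\theta\in\Theta}\sup_{g\in\mathcal G}|\nu_{\theta,k}g|.
\]

\emph{Step 1: Reduction.} Under P.1 and R.1, $\sup_\theta\|\tilde p_k(\theta)-p_\theta\|_\Omega\to0$ almost surely (Gach and P\"otscher 2011, Theorem 8(c)). With high probability, Lemma \ref{basic} thus applies to all $e=\tilde p_k(\theta)-p_\theta$ with one constant $C$. If $\|e\|_2\ge\delta$, the function $g$ of that lemma satisfies $\delta g/(C\|e\|_2)\in\mathcal G$, and so $\|e\|_2\le C^2S_k/\delta$. It remains to prove $S_k=O_\mu(\delta^2)$.

\emph{Step 2: Oscillation in $\theta$.} Fix $r$ with $1/2<r<\min(1,t)$ and $2r-1\le a$. For $0<h\le1$ put $Z=R\,\omega(\exp(-1/h))$ and $J(x)=[x-h,x+h]\cap\Omega$. By (\ref{crit}), $\int Z^ad\mu\lesssim h^{a+1}$. If $\|\theta'-\theta\|\le\exp(-1/h)$, then (\ref{morrey}) gives
\begin{equation}
|g(\rho(\cdot,\theta'))-g(\rho(\cdot,\theta))|^2\lesssim h^{2r-1}[g]^2_{r,J(\rho(\cdot,\theta))}+[g]_{r,\Omega}^2Z^{2r-1}1\{Z>h\}.\label{osc}
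\end{equation}
The right-hand side does not depend on $\theta'$. Its $\mu$-integral is $\lesssim h^{2r}\|g\|_{r,2}^2$, because the $p_\theta$ are uniformly bounded and
\[
\int_\Omega[g]^2_{r,J(x)}dx\le2h[g]^2_{r,\Omega},\qquad
\int_{\{Z>h\}}Z^{2r-1}d\mu\le h^{2r-1-a}\int Z^ad\mu\lesssim h^{2r}.
\]

\emph{Step 3: Bracketing.} By (\ref{interp}), $\|g\|_{r,2}\lesssim A:=\delta^{1-r/t}$ on $\mathcal G$. Given $\varepsilon\le\delta$, put $h=(\varepsilon/A)^{1/r}\le1$. Take a sup-norm $\varepsilon$-net in $\mathcal G$ and an $\exp(-1/h)$-net in $\Theta$. By (\ref{osc}), each pair of net points gives a bracket of $L^2(\mu)$-size $\lesssim\varepsilon$, and these brackets cover $\{g(\rho(\cdot,\theta)):g\in\mathcal G,\theta\in\Theta\}$. The logarithm of their number is $\lesssim\varepsilon^{-1/t}+(A/\varepsilon)^{1/r}$.

The functions in this class are uniformly bounded and have $L^2(\mu)$-norm $\lesssim\delta$. Since $r>1/2$, the bracketing integral up to that radius is bounded by a multiple of
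\[
I=\delta^{1-1/(2t)}+A^{1/(2r)}\delta^{1-1/(2r)}=2\sqrt k\,\delta^2 .
\]
The bracketing maximal inequality (van der Vaart and Wellner 1996, Lemma 3.4.2) now gives
\[
\sqrt k\,\E S_k\lesssim I\big(1+I/(\sqrt k\,\delta^2)\big)\lesssim\sqrt k\,\delta^2,
\]
as required.
\end{proof}

\begin{remark}\normalfont
Steps 2 and 3, with $\delta=1$ and $s$ in place of $t$, show that $\{f(\rho(\cdot,\theta)):\|f\|_{s,2}\le1,\theta\in\Theta\}$ has a finite bracketing integral for every $s>1/2$. It is hence Donsker. The proofs of Theorems 15 and 25 in Gach and P\"otscher (2011) use the H\"older condition only through this fact, R.1, and the rates in Theorem \ref{modup}. Both theorems therefore remain true under (\ref{crit}).
\end{remark}

We turn to Donsker mechanisms. Let $\xi_i$ be i.i.d.\ standard normal variables, independent of the $V_i$, and put $\Gamma_k=\E\sup_\theta|k^{-1}\sum_{i\le k}\xi_i\rho(V_i,\theta)|$. The next proposition is proved in Appendix \ref{appA}.

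\begin{prop}\label{wass}
(a) Every mechanism satisfies $\E w_k\lesssim\Gamma_k+k^{-1/2}$.

(b) Under Assumption R.3, $\E w_k=O(k^{-1/2})$. Furthermore, $\{f(\rho(\cdot,\theta)):f\in\mathcal F,\theta\in\Theta\}$ is then $\mu$-Donsker for every totally bounded $\mathcal F\subseteq\mathsf C^1[0,1]$.
\end{prop}

For comparison with $\tilde p_k(\theta)$, let $\check p_k(\theta)$ minimize $W(\PP_{\theta,k},q)$ over $q\in\mathcal P(t,\zeta,D)$. This set is sup-norm compact, so a minimizer exists and can be chosen as a measurable function of the sample.

\begin{thm}\label{rateup}
Let Assumptions P.2 and R.3 hold, and let $r_k$ be given by (\ref{rk}). Then:

(a) $\sup_\theta\|\tilde p_k(\theta)-p_\theta\|_2=O_\mu(r_k)$ and $\sup_\theta\|\tilde p_k(\theta)-\PP_{\theta,k}\|_{-t}=O_\mu(r_k^2)$.

(b) $\sup_\theta\|\tilde p_k(\theta)-p_\theta\|_{-t}=O_\mu(k^{-1/2}+r_k^2)$.

(c) $\sup_\theta\|\check p_k(\theta)-p_\theta\|_2=O_\mu(k^{-t/(2t+3)})$.
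\end{thm}

\begin{proof}
Part (a) follows from (\ref{detb}) and $w_k=O_\mu(k^{-1/2})$. For (b), note in addition that $\|\nu_{\theta,k}\|_{-t}\lesssim w_k$ if $t>3/2$, and use Lemma \ref{onesided} otherwise. For (c), let $e=\check p_k(\theta)-p_\theta$. Since $W(\check p_k(\theta),p_\theta)\le2w_k$, the bounds (\ref{trunc}) give
\[
\|e\|_2^2=\int e\,e_N+\int e(e-e_N)\lesssim(w_kN^{3/2}+N^{-t})\|e\|_2 .
\]
Now take $N=k^{1/(2t+3)}$.
\end{proof}

\subsection{A Donsker-type Theorem and Its Converse}

\begin{thm}\label{donsker}
Let $t>3/2$ and let Assumption P.2 hold.

(a) Suppose R.3 holds, and let $\mathcal F$ be a non-empty bounded subset of $\W^s$ with $s>3/2$. Then
\[
\sqrt k\,\sup_{\theta\in\Theta}\sup_{f\in\mathcal F}|(\tilde p_k(\theta)-\PP_{\theta,k})f|=O_\mu\big(k^{-(\min(s,t)-3/2)/(2t+3)}\big).
\]
The process (\ref{proc}) converges weakly in $\ell^\infty(\Theta\times\mathcal F)$ to a tight centered Gaussian process whose covariances are those of the variables $f(\rho(V_1,\theta))$.

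(b) Conversely, suppose R.1 holds and $\theta\mapsto\sqrt k\int x\,(\tilde p_k(\theta)-p_\theta)(x)\,dx$ converges weakly in $\ell^\infty(\Theta)$ to a tight limit. Then R.3 holds.
\end{thm}

\begin{proof}
(a) We may assume $s\le t$. With $N=k^{1/(2t+3)}$, write
\[
(\tilde p_k(\theta)-\PP_{\theta,k})f=(\tilde p_k(\theta)-\PP_{\theta,k})f_N+\int(\tilde p_k(\theta)-p_\theta)(f-f_N)-\nu_{\theta,k}(f-f_N).
\]
By Theorem \ref{rateup}(a), Proposition \ref{wass}(b) and (\ref{trunc}), the three terms are of the orders $N^{-2t}N^{t-s}$, $N^{-t}N^{-s}$ and $k^{-1/2}N^{3/2-s}$, uniformly in $\theta$ and $f$. Each equals $k^{-1/2}N^{3/2-s}$, which proves the first claim. Weak convergence then follows from Proposition \ref{wass}(b).

(b) Let $q_k=\E\|\mu_k-\mu\|_{\mathcal R}+k^{-1/2}$, where $\|\cdot\|_{\mathcal R}$ is the supremum norm over $\mathcal R$. By R.1 and the uniform law of large numbers, $q_k\to0$. The Rademacher analogue of $\Gamma_k$ is at most $2q_k$. Truncating the $\xi_i$ at $\pm T$ and using the contraction principle, we obtain $\Gamma_k\le2Tq_k+\exp(-T^2/2)$. With $T^2=2|\log q_k|$, Proposition \ref{wass}(a) gives $\E w_k\lesssim q_k|\log q_k|^{1/2}$ for large $k$.

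Since $4t/(2t+3)>1$, it follows that $\Lambda(w_k)=o_\mu(q_k)$. By (\ref{detb}),
\begin{equation}
\sup_\theta\Big|\int x\,(\tilde p_k(\theta)-p_\theta)(x)\,dx-(\mu_k-\mu)\rho(\cdot,\theta)\Big|=o_\mu(q_k).\label{boot}
\end{equation}
The hypothesis now implies $\|\mu_k-\mu\|_{\mathcal R}=O_\mu(k^{-1/2})+o_\mu(q_k)$. On the other hand, this variable has variance at most $1/k$ by the Efron-Stein inequality, so it equals $q_k+O_\mu(k^{-1/2})$. Therefore $q_k=O(k^{-1/2})$. By (\ref{boot}), the empirical process indexed by $\mathcal R$ has the same tight limit as the process in the hypothesis.
\end{proof}

\section{Lower Bounds}\label{sec5}

\subsection{A Family of Examples}\label{constr}

\emph{The model.} Let $x_0=1/4$. Choose $\varphi\in C_c^\infty(1/2,1)$ with $\int\varphi=0$ and $\int x\varphi(x)dx\ne0$, and put
\[
\varphi_b(x)=b^{t-1/2}\varphi((x-x_0)/b),\qquad\varphi_0=0 .
\]
Then $\|\varphi_b\|_2=b^t\|\varphi\|_2$ for $b\le1/4$. By (\ref{scale}), we may normalize $\varphi$ so that $\|\varphi_b\|_{t,2}\to1$ as $b\to0$. Let $C_*$ be a constant such that $D\|(x-y)f\|_{t,2}\le C_*\|f\|_{t,2}$ for all $y\in[0,1]$ and $f\in\W^t$, where $x$ stands for the identity function. Fix $c>0$ with
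\begin{equation}
c^2<D^2-1,\qquad C_*(D^2-1-c^2)^{1/2}\le c^2/8 .\label{c}
\end{equation}
Finally, take $0\ne\psi\in C_c^\infty(3/4,1)$ with $\int\psi=0$, and define
\[
p_\theta=1+c\varphi_b+\tau\psi,\qquad\theta=(b,\tau)\in\Theta=[0,b_0]\times[0,1].
\]
We choose $b_0\le1/4$ and $\psi$ so small that P.2 holds. This is possible because $\|\varphi_b\|_\Omega\to0$ and $\|1+c\varphi_b\|_{t,2}^2\to1+c^2$. The model is identifiable.

Let $F_\theta$ be the distribution function of $p_\theta$. Since $|\partial F_\theta/\partial b|\lesssim b^{t-1/2}$, the quantile function $F_\theta^{-1}(u)$ is Lipschitz in $(\theta,u)$. Its derivative $1/p_\theta(F_\theta^{-1}(u))$ is jointly continuous, so $\{F_\theta^{-1}:\theta\in\Theta\}$ is compact in $\mathsf C^1[0,1]$.

\medskip
\emph{The mechanism.} It is determined by a sequence $b_0\ge h_1>h_2>\dots\to0$ and by integers $M_j\ge1$. Put
\[
I_j=(x_0,x_0+h_j),\qquad d_j=2^{-j}/(M_j+1),\qquad\tau_{j,l}=2^{-j}+ld_j\quad(0\le l\le M_j+1).
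\]
Let $v=(U,\sigma,Y_1,Y_2,\dots)$ have independent coordinates, with $U$ uniform on $(0,1)$, $\sigma$ a random sign, and each $Y_l$ uniform on $[-1,1]$. Let $S_j(\tau)$ equal $Y_l$ at $\tau_{j,l}$ for $1\le l\le M_j$, vanish outside $(2^{-j},2^{1-j})$, and be linear between consecutive $\tau_{j,l}$. Define
\begin{gather*}
\Delta_j(\tau)=1\{U\in I_j\}\Big[x_0+h_j\operatorname{dist}\Big(\frac{\sigma(U-x_0)}{h_j}+S_j(\tau),\,2\mathbb Z\Big)-U\Big],\\
U(\tau)=U+\sum_j\Delta_j(\tau),\qquad\rho(v,\theta)=F_\theta^{-1}(U(\tau)).
\end{gather*}
The term $\Delta_j$ vanishes outside $(2^{-j},2^{1-j})$, so at most one term is non-zero for a given $\tau$.

Given $U\in I_j$, the variable $\sigma(U-x_0)/h_j$ is uniform modulo $2$ and independent of $S_j$. Hence $U+\Delta_j(\tau)$ is again uniform on $I_j$. It follows that $U(\tau)$ is uniform on $\Omega$ and that $\rho(\cdot,\theta)$ has density $p_\theta$. Moreover, $|\Delta_j|\le h_j$ and
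\begin{equation}
|\Delta_j(\tau)-\Delta_j(\tau')|\le2h_j1\{U\in I_j\}\min(1,|\tau-\tau'|/d_j).\label{lip}
\end{equation}
Each $U$ lies in only finitely many $I_j$. Thus every path $\rho(v,\cdot)$ is Lipschitz, and R.1 holds.

We write $U_i$, $\sigma_i$, $U_i(\tau)$ for the quantities formed from $V_i$, and $n_j=\#\{i\le k:U_i\in I_j\}$. The key property is the following.

\begin{itemize}
\item[($*$)] Given all $(U_i,\sigma_i)$, the variables $U_i(\tau_{j,l})$ with $U_i\in I_j$ and $1\le l\le M_j$ are independent and uniform on $I_j$. If $U_i\notin I_j$, then $U_i(\tau_{j,l})=U_i$.
\end{itemize}

The next two results are proved in Appendix \ref{appB}.

\begin{prop}\label{exdonsker}
If $h_j^3(j+\log M_j)\to0$, the mechanism satisfies Assumption R.3.
\end{prop}

\begin{lem}\label{test}
Let $1/2<s\le3/2$. There is an $\epsilon>0$ such that, for all small $h$, some $f\in C_c^\infty(0,1/2)$ satisfies
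\[
\|f\|_{s,2}\lesssim1,\qquad f(x)=\beta(x-x_0)\ \text{ on }[x_0,x_0+h],\qquad\|f\|_2^2\lesssim\beta h^{2+\epsilon}.
\]
Here $\beta=h^{s-3/2}$ if $s<3/2$, and $\beta\asymp|\log h|^{1/2}$ if $s=3/2$.
\end{lem}

\subsection{Sharpness of the Logarithmic Modulus}

With a single sample, two densities can be told apart once the Kullback-Leibler divergence between the laws of the sample is large. With $M_j$ redraws, a mistake is still made at some $\theta$ unless this divergence is of order $\log M_j$. Put $K=4c^2\|\varphi\|_2^2$.

\begin{lem}\label{twopoint}
Suppose that, along some sequence of values of $k$, the indices $j=j(k)$ satisfy $kh_j\to\infty$, $M_j\to\infty$ and $Kkh_j^{2t}\le\log M_j$. Let $\|\cdot\|$ be $\|\cdot\|_2$ or $\|\cdot\|_{-s}$ with $s>1/2$. Then every estimator satisfies, with high probability along this sequence,
\[
\sup_\theta\|T_k(X(\theta))-p_\theta\|\ge(c/2)\|\varphi_{h_j}\| .
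\]
\end{lem}

\begin{proof}
Write $h=h_j$ and condition on all $(U_i,\sigma_i)$. We may assume $n_j\le2kh$, which holds with high probability. For $1\le l\le M_j$, let $\theta^0=(0,\tau_{j,l})$ and $\theta^1=(h,\tau_{j,l})$. Let $\Pi^0$ and $\Pi^1$ be the conditional laws of $X(\theta^0)$ and $X(\theta^1)$.

The functions $F_{\theta^0}$ and $F_{\theta^1}$ agree off $I_j$ and map $I_j$ onto itself. By ($*$), the two samples share $k-n_j$ fixed coordinates. The remaining coordinates are i.i.d.\ on $I_j$, with density $1/h$ under $\Pi^0$ and $(1+c\varphi_h)/h$ under $\Pi^1$. Bounding the divergence of each coordinate by the $\chi^2$-distance gives
\[
\mathrm{KL}(\Pi^1,\Pi^0)\le n_jc^2\|\varphi_h\|_2^2/h\le\tfrac12Kkh^{2t}\le\tfrac12\log M_j .
\]
The Bretagnolle-Huber inequality (Tsybakov 2009, Lemma 2.6) states that $\Pi^0(A)+\Pi^1(A^c)\ge\frac12\exp(-\mathrm{KL}(\Pi^1,\Pi^0))$ for every event $A$. Take $A=\{\|T_k-p_{\theta^0}\|\ge(c/2)\|\varphi_h\|\}$. By the triangle inequality, the error at $\theta^0$ or at $\theta^1$ is at least $(c/2)\|\varphi_h\|$ with conditional probability at least $M_j^{-1/2}/4$.

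By ($*$), these $M_j$ events are conditionally independent. The probability that none of them occurs is at most $\exp(-M_j^{1/2}/4)\to0$.
\end{proof}

\begin{thm}\label{modlow}
Let $a>0$ and let $\omega$ be a modulus for which (\ref{crit}) fails. Then the model of Section \ref{constr} has a mechanism satisfying R.2$(\omega,a)$ such that, along some sequence $k_j\to\infty$, every estimator obeys
\[
k^{t/(2t+1)}\sup_\theta\|T_k(X(\theta))-p_\theta\|_2\to\infty\quad\text{in probability.}
\]
\end{thm}

\begin{proof}
Since (\ref{crit}) fails, there are $\delta_j\to0$ such that $u_j=|\log\delta_j|$ satisfies $\omega(\delta_j)^au_j^{1+a}\ge2^jj^{1+a}$. Put
\[
h_j=j/u_j,\qquad M_j=\lfloor2^{-j}/\delta_j\rfloor-1 .
\]
We let $\delta_j$ decrease so fast that $b_0\ge h_1>h_2>\dots\to0$ and $\log M_j\ge u_j/2$. Note that $d_j\ge\delta_j$.

Concavity and monotonicity of $\omega$ give $\min(1,x/d_j)\le\omega(x)/\omega(\delta_j)$, and $x\lesssim\omega(x)$ for bounded $x$. At most two of the $\Delta_j$ contribute to $U(\tau)-U(\tau')$. By (\ref{lip}), the inequality in R.2$(\omega,a)$ therefore holds with
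\[
R=C\Big(1+\sup_j\frac{h_j1\{U\in I_j\}}{\omega(\delta_j)}\Big).
\]
The $a$-th moment of the supremum is at most $\sum_jh_j^{1+a}\omega(\delta_j)^{-a}\le\sum_j2^{-j}$.

Let $k_j=\lfloor j/(2Kh_j^{2t+1})\rfloor$. Then $k_jh_j\to\infty$ and $Kk_jh_j^{2t}\le u_j/2\le\log M_j$. Lemma \ref{twopoint} bounds the error from below by a multiple of $h_j^t\asymp(j/k_j)^{t/(2t+1)}$.
\end{proof}

\subsection{Sharpness of the Results for Donsker Mechanisms}

\begin{thm}\label{low}
Let $\varepsilon_k\to0$ be any positive sequence. The model of Section \ref{constr}, which satisfies P.2, has a mechanism satisfying R.1 and R.3 with the following properties.

(a) Every estimator obeys, with high probability,
\[
\sup_\theta\|T_k(X(\theta))-p_\theta\|_2\ge\varepsilon_kk^{-t/(2t+3)}.
\]
Furthermore, $\sqrt k\sup_\theta\|T_k(X(\theta))-p_\theta\|_{-s}\to\infty$ in probability if $1/2<s\le3/2$.

(b) If $t\le3/2$, then with high probability
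\[
\sup_\theta\|\tilde p_k(\theta)-p_\theta\|_2\ge\varepsilon_kr_k\qquad\text{and}\qquad
\sup_\theta\Big|\int x\,(\tilde p_k(\theta)-p_\theta)(x)\,dx\Big|\ge\varepsilon_kr_k^2 .
\]
Moreover, $\sqrt k$ times the last supremum tends to infinity in probability.
\end{thm}

\begin{proof}
Choose a non-increasing sequence $\eta_k\to0$ with $\eta_k\ge\max(\varepsilon_k,(\log(k+1))^{-1/2})$, and put
\[
h_j=2^{-j}b_0,\qquad M_j=\lceil\exp(\eta_jh_j^{-3})\rceil .
\]
Assumption R.3 holds by Proposition \ref{exdonsker}. Since $\eta_k^{1/2}/\varepsilon_k\to\infty$, it suffices to prove the bounds with a constant multiple of $\eta_k^{1/2}$ in place of $\varepsilon_k$. The indices $j=j(k)$ used below are of order $\log k$. For large $k$ they therefore satisfy $j\le k$ and $\log M_j\ge\eta_kh_j^{-3}$.

\medskip
(a) Let $j$ be the smallest index with $Kkh_j^{2t+3}\le\eta_k$, so that $h=h_j\asymp(\eta_k/k)^{1/(2t+3)}$. Lemma \ref{twopoint} applies. The first claim follows from $\|\varphi_h\|_2\asymp h^t\gtrsim\eta_k^{1/2}k^{-t/(2t+3)}$. For the second, integrate $\varphi_h$ against the function that Lemma \ref{test} provides for the order $3/2$. As $\int x\varphi(x)dx\ne0$, we get
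\[
\sqrt k\,\|\varphi_h\|_{-s}\gtrsim\sqrt k\,\|\varphi_h\|_{-3/2}\gtrsim\sqrt k\,h^{t+3/2}|\log h|^{1/2}\asymp(\eta_k\log k)^{1/2}\to\infty .
\]

(b) Now let $j$ be the smallest index with $4kh_j^4\le\eta_k$. Then $h=h_j\asymp(\eta_k/k)^{1/4}$ and $\log M_j\ge4kh$. Take $f$ and $\beta$ from Lemma \ref{test} with $s=t$, and put $\ell=\beta h^2\asymp\Lambda(h^2)$. Then
\begin{equation}
\ell\gtrsim\eta_k^{1/2}r_k^2,\qquad r_k^2\lesssim\ell\,(\log k)^{1/4},\qquad\sqrt k\,\ell\to\infty.\label{ell}
\end{equation}

\emph{Step 1: Choice of the parameter.} With high probability, $0.95\le n_j/(kh)\le1.05$. By ($*$), the conditional probability that all $n_j$ redrawn points $U_i(\tau_{j,l})$ fall into the last quarter of $I_j$ is then $4^{-n_j}\ge\exp(-2kh)\ge M_j^{-1/2}$, independently for $l=1,\dots,M_j$. So with high probability this happens for some $l$. Let $\tau^*$ be the first such $\tau_{j,l}$, and note that $\tau^*\le2^{1-j}\to0$.

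We consider $\theta=(b,\tau^*)$, where $b$ is either $\ell^{1/(2t)}$ or $\ell^{1/(4t)}$. In both cases $b\to0$. Also $b/h\to\infty$, since $\ell\gtrsim h^{t+1/2}$ and $t>1/2$. Hence $p_\theta=1$ on $(0,x_0+h]$ for large $k$, and $F_\theta$ is the identity there. Write
\[
\tilde p=\tilde p_k(\theta),\qquad e=\tilde p-p_\theta,\qquad\nu=\nu_{\theta,k},\qquad\nu^0=\nu_{(b,0),k}.
\]
With high probability Proposition \ref{det} applies; let $\kappa$ be its multiplier. By Theorem \ref{rateup}, $\|e\|_2=O_\mu(r_k)$.

Since $F_\theta=F_{(b,0)}$ on $(0,3/4]$, the measures $\nu$ and $\nu^0$ agree on $(0,3/4)\setminus I_j$. The measure $\nu^0$ is an average of $k$ independent, centered, uniformly bounded elements of the dual of the Hilbert space $\W^t$. Therefore $\|\nu^0\|_{-t}=O_\mu(k^{-1/2})$.

\emph{Step 2: The multiplier is large.} The variance of $\nu^0(f1_{I_j^c})$ is $O(1/k)$. By the choice of $\tau^*$,
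\[
\nu f=\nu(f1_{I_j})+\nu^0(f1_{I_j^c})\ge\beta h^2\big(0.95\cdot\tfrac34-\tfrac12\big)+O_\mu(k^{-1/2})\ge\ell/5
\]
with high probability. By Lemma \ref{test} and (\ref{ell}),
\[
\Big|\int ef\Big|\le\|e\|_2\|f\|_2=O_\mu(r_k\ell^{1/2}h^{\epsilon/2})=o_\mu(\ell).
\]
As $(\PP_{\theta,k}-\tilde p)f=\nu f-\int ef$, the second bound in (\ref{detb}) gives, with high probability,
\begin{equation}
\kappa\gtrsim\ell.\label{kappa}
\end{equation}

\emph{Step 3: The error in the direction $\varphi_b$.} There is a $\vartheta>0$ such that
\begin{equation}
|\langle e|\varphi_b\rangle_{t,2}|\lesssim(b^{-t}\|e\|_2)^\vartheta.\label{dir}
\end{equation}
For $t\ne1$ this follows from (\ref{cs}), because $\|e\|_{t-\epsilon,2}\lesssim\|e\|_2^{\epsilon/t}$ and $\|\varphi_b\|_{t+\epsilon,2}\lesssim b^{-\epsilon}$ for small $\epsilon$. For $t=1$ the inner product equals $\int e(\varphi_b-\varphi_b'')$, and $\|\varphi_b''\|_2\lesssim b^{-1}$. Note also that $\langle p_\theta|\varphi_b\rangle_{t,2}\to c$.

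\emph{Step 4: The $L^2$-error.} Take $b=\ell^{1/(2t)}$. By Step 3 there is a constant $c_1>0$ such that, for large $k$, either $\|e\|_2\ge c_1\ell^{1/2}$ or $\langle\tilde p|\varphi_b\rangle_{t,2}\ge c/2$. In the second case apply (\ref{foc}) with $g=\varphi_b$. This function is supported in $(0,3/4)\setminus I_j$, so
\[
\frac{c\kappa}2\le\PP_{\theta,k}(\varphi_b/\tilde p)=\nu^0(\varphi_b/\tilde p)-\int\frac{\varphi_be}{\tilde p}\lesssim\|\nu^0\|_{-t}+\ell^{1/2}\|e\|_2 .
\]
By (\ref{ell}) and (\ref{kappa}), we conclude in both cases that $\|e\|_2\gtrsim\ell^{1/2}\gtrsim\eta_k^{1/2}r_k$ with high probability.

\emph{Step 5: The error in the mean.} Take $b=\ell^{1/(4t)}$. Then $b^{-t}\|e\|_2=o_\mu(1)$, so (\ref{dir}) gives $\langle e|\varphi_b\rangle_{t,2}=o_\mu(1)$ and hence $\langle e|p_\theta\rangle_{t,2}=o_\mu(1)$. Since $\|\tilde p\|_{t,2}=D$,
\begin{equation}
\|e\|_{t,2}^2=D^2-1-c^2+o_\mu(1).\label{energy}
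\end{equation}
Put $\bar x=\int x\tilde p=1/2+o_\mu(1)$, $y(x)=x-\bar x$ and $q=\tilde p-1$. Because $\int y\tilde p=0$, we have $\langle\tilde p|y\tilde p\rangle_{t,2}=\langle q|y\tilde p\rangle_{t,2}$. By (\ref{scale}), $\|(x-x_0)\varphi_b\|_{t,2}\lesssim b$. Since $x_0-\bar x=-1/4+o_\mu(1)$, it follows that
\[
y\tilde p=y-(c/4)\varphi_b+ye+o_\mu(1)\quad\text{in }\W^t .
\]

We take the inner product of each term with $q$. We have $\|q\|_{t,2}\le D$ and $\|q\|_2=o_\mu(1)$. A bounded sequence in $\W^t$ that tends to zero in $L^2$ tends to zero weakly, so $\langle q|y\rangle_{t,2}=\langle q|x\rangle_{t,2}=o_\mu(1)$. Next, $\langle q|\varphi_b\rangle_{t,2}=c+o_\mu(1)$. Finally, (\ref{c}) and (\ref{energy}) give $|\langle q|ye\rangle_{t,2}|\le c^2/8+o_\mu(1)$. Altogether,
\[
\langle\tilde p|y\tilde p\rangle_{t,2}\le-c^2/8+o_\mu(1).
\]
Now (\ref{foc2}) and (\ref{kappa}) yield $(\tilde p-\PP_{\theta,k})x\gtrsim\ell$ with high probability. Since $|\nu x|\le w_k=o_\mu(\ell)$, we obtain $\int xe\gtrsim\ell$. The remaining claims follow from (\ref{ell}).
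\end{proof}

\begin{remark}\normalfont
(i) As $\varepsilon_k$ is arbitrary, neither $L^2$-rate in Theorem \ref{rateup} can be replaced by a sequence of smaller order. Theorem \ref{low} also shows that the weak convergence in Theorem \ref{donsker}(a) can fail, with $\mathcal F$ the unit ball of $\W^s$, whenever $\min(s,t)\le3/2$.

(ii) Our mechanisms have Lipschitz paths. They violate the H\"older assumption of Gach and P\"otscher (2011) only through its moment condition, which therefore cannot be dropped.

(iii) The lower bounds do not cover procedures that pool the samples belonging to different values of $\theta$.
\end{remark}

\section{Simulation-Based Minimum Distance Estimators}\label{sec6}

Let $\hat p_n$ be the NPML-estimator computed from $n$ i.i.d.\ observations with density $p_*$, independent of the $V_i$. The density $p_*$ need not belong to the model. Put
\[
\mathbb Q_{n,k}(\theta)=\int\frac{(\hat p_n-\tilde p_k(\theta))^2}{\hat p_n},\qquad
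\mathbb Q_n(\theta)=\int\frac{(\hat p_n-p_\theta)^2}{\hat p_n},\qquad
Q(\theta)=\int\frac{(p_*-p_\theta)^2}{p_*}.
\]

\begin{asm}{M}
(i) $p_*\in\W^t$, $\inf p_*>\zeta$ and $\|p_*\|_{t,2}<D$.
(ii) Each map $\theta\mapsto p_\theta(x)$ is continuous on $\Theta$ and twice continuously differentiable on its interior. The first derivatives have a square-integrable envelope, and the second derivatives an integrable one.
(iii) $Q$ has a unique minimizer $\theta^*$. It is an interior point of $\Theta$, and the Hessian of $Q$ is positive definite there.
(iv) The derivatives $\partial p_\theta/\partial\theta_i$ at $\theta^*$ lie in $\W^s$ for some $s>1/2$.
\end{asm}

Under P.2 and M, Gach and P\"otscher (2011, Remark 9, Theorem 23 and Appendix F) prove the following facts, which do not involve the mechanism. With high probability $\hat p_n$ exceeds a positive constant. The function $\mathbb Q_n$ converges uniformly in probability to the continuous function $Q$, and the same holds for their Hessians on the interior of $\Theta$. If $\hat\theta_n$ minimizes $\mathbb Q_n$, then $\sqrt n(\hat\theta_n-\theta^*)$ has a centered normal limit. Its covariance matrix is the inverse Fisher information if the model is correctly specified.

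\begin{cor}
Let Assumptions P.2, M and R.3 hold. Suppose $k=k(n)$ is of larger order than $n^2$ if $t>3/2$, than $n^2\log n$ if $t=3/2$, and than $n^{8/(2t+1)}$ if $t<3/2$. Let $\hat\theta_{n,k}$ minimize $\mathbb Q_{n,k}$ up to an error that is $o(1/n)$ in outer probability. Then $\sqrt n(\hat\theta_{n,k}-\hat\theta_n)\to0$ in outer probability. In particular, $\hat\theta_{n,k}$ is asymptotically normal, and it is efficient under correct specification.
\end{cor}

\begin{proof}
We follow the comparison argument of Gach and P\"otscher (2011, Theorem 25). With high probability,
\[
|\mathbb Q_{n,k}(\theta)-\mathbb Q_n(\theta)|=\Big|\int(\tilde p_k(\theta)-p_\theta)\frac{\tilde p_k(\theta)+p_\theta}{\hat p_n}\Big|\lesssim\|\tilde p_k(\theta)-p_\theta\|_{-t}
\]
for all $\theta$. By Theorem \ref{rateup}(b), the supremum of the right-hand side is $o(1/n)$ in outer probability. Hence so is $\mathbb Q_n(\hat\theta_{n,k})-\mathbb Q_n(\hat\theta_n)$. Uniform convergence of $\mathbb Q_n$ shows that $\hat\theta_{n,k}$ is consistent for $\theta^*$. Convergence of the Hessians then gives $\|\hat\theta_{n,k}-\hat\theta_n\|^2\lesssim\mathbb Q_n(\hat\theta_{n,k})-\mathbb Q_n(\hat\theta_n)$ with high probability.
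\end{proof}

For $t>3/2$, the simulation size that Gach and P\"otscher (2011) require for H\"older mechanisms is thus enough for all Donsker mechanisms, continuous or not. We do not claim that the simulation sizes in the corollary are necessary.

\appendix

\section{Appendix: Proofs for Section \ref{sec4}}\label{appA}

\begin{proof}[Proof of Lemma \ref{onesided}]
Let $G(x)=\nu((0,x])$ on $\Omega$ and $G=0$ elsewhere, so that $\int|G|=w$. The function $H=G|G|$ has only upward jumps, and between the jumps its derivative is $-2|G|p$. As $H$ vanishes outside $\Omega$, its total variation is twice its negative variation, and hence at most $4\|p\|_\Omega w$. The elementary inequality $(y-z)^2\le2\,\big|y|y|-z|z|\big|$ gives, for $u>0$,
\[
\int_{\mathbb R}(G(x+u)-G(x))^2dx\le2\int_{\mathbb R}|H(x+u)-H(x)|\,dx\lesssim wu .
\]
With $u=1/N$, Plancherel's theorem yields $\int_{N\le|\xi|\le2N}|\widehat G(\xi)|^2d\xi\lesssim w/N$. Also $|\widehat G|\le w$ and $|\widehat\nu(\xi)|=|\xi\widehat G(\xi)|$. Extend the test functions to $\mathbb R$ and split the frequencies at $N_0=w^{-1/2}$ to obtain
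\[
\|\nu\|_{-t}^2\lesssim\int_{\mathbb R}(1+|\xi|)^{2-2t}|\widehat G(\xi)|^2d\xi
\lesssim w^2\int_0^{N_0}(1+\xi)^{2-2t}d\xi+w\sum_{i\ge0}(2^iN_0)^{1-2t}.
\]
Both terms are $\lesssim\Lambda(w)^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{wass}]
(a) We argue as in Boedihardjo (2024, Section 2), using three properties of Talagrand's functional $\gamma_2$ that are stated there. First, by the majorizing measure theorem, the expected supremum of a centered Gaussian process is equivalent to $\gamma_2$ of its index set under the canonical metric. Second, $\gamma_2$ of a product with the sum metric is at most a constant times the sum of the $\gamma_2$ of the factors. Third, $\gamma_2$ is at most a constant times Dudley's entropy integral.

Let $\mathcal L$ be the set of $1$-Lipschitz functions on $[0,1]$ that vanish at $0$. Gaussian symmetrization gives
\[
\sqrt k\,\E w_k\lesssim\E\sup_{\theta\in\Theta,f\in\mathcal L}k^{-1/2}\sum_{i\le k}\xi_if(\rho(V_i,\theta)).
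\]
Given the $V_i$, the canonical metric of this process is at most $d(\theta,\theta')+\|f-f'\|_\Omega$, where $d$ is the canonical metric of $k^{-1/2}\sum_i\xi_i\rho(V_i,\theta)$. The right-hand side is therefore $\lesssim\E\gamma_2(\Theta,d)+\gamma_2(\mathcal L,\|\cdot\|_\Omega)$. The first term is $\lesssim\sqrt k\,\Gamma_k$. The second is finite, because $\mathcal L$ has sup-norm entropy $\lesssim1/\varepsilon$.

(b) The references in this part are to van der Vaart and Wellner (1996). The empirical process of a Donsker class has bounded expected supremum (Lemma 2.3.11). By the multiplier inequality (Lemma 2.9.1), so has its version with Gaussian multipliers. Since $0<\rho<1$, centering changes $\Gamma_k$ by at most $k^{-1/2}$. Thus $\Gamma_k=O(k^{-1/2})$, and the first claim follows from (a).

Let $f_1,\dots,f_J$ be an $\varepsilon$-net of $\mathcal F$ in $\mathsf C^1[0,1]$. A Lipschitz transform of a bounded Donsker class is Donsker (Theorem 2.10.6). So each process $\theta\mapsto\sqrt k\,\nu_{\theta,k}f_i$ is asymptotically tight. Replacing $f\in\mathcal F$ by a nearest $f_i$ changes $\sqrt k\,\nu_{\theta,k}f$ by at most $\varepsilon\sqrt k\,w_k$, whose mean is $O(\varepsilon)$ uniformly in $k$. By the finite partition criterion (Theorem 1.5.6), the process indexed by $\Theta\times\mathcal F$ is asymptotically tight. Its marginals converge by the central limit theorem.
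\end{proof}

\section{Appendix: Proofs for Section \ref{sec5}}\label{appB}

\begin{proof}[Proof of Proposition \ref{exdonsker}]
It suffices to show that $\{U(\tau):\tau\in[0,1]\}$ is Donsker. Indeed, we can then apply Proposition \ref{wass}(b) to the mechanism $U(\tau)$ and $\mathcal F=\{F_\theta^{-1}:\theta\in\Theta\}$.

Fix $j$ and condition on the set $\{i\le k:U_i\in I_j\}$. The $n_j$ corresponding copies of the process $\Delta_j/h_j$ are independent, centered and bounded by $1$. On an interval $[\tau_{j,l},\tau_{j,l+1}]$ they are Lipschitz, with derivatives that are bounded by $2/d_j$ and centered for almost every $\tau$. Bound their sum by its value at the left endpoint plus the integral of the absolute value of its derivative. This shows that its sup-norm over the interval has mean at most $3\sqrt{n_j}$. By the bounded differences inequality, the sup-norm exceeds $3\sqrt{n_j}+\sqrt{2n_jz}$ with probability at most $\exp(-z)$.

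Take $z=z_j=j+\log(M_j+1)$ and sum over the $M_j+1$ intervals. With probability at least $1-\exp(-j)$,
\[
\sup_\tau|\sqrt k(\mu_k-\mu)\Delta_j(\tau)|\le5\,(h_j^3z_j)^{1/2}\Big(\frac{n_j}{kh_j}\Big)^{1/2}.
\]
For fixed $k$, the sequence $n_j/(kh_j)$ is a non-negative martingale with mean $1$. Its supremum therefore exceeds $B$ with probability at most $1/B$. Since $h_j^3z_j\to0$, we obtain
\[
\sup_{\tau\le2^{-J}}|\sqrt k(\mu_k-\mu)(U(\tau)-U)|\to0\quad\text{as }J\to\infty,
\]
in probability and uniformly in $k$. On $[2^{-J},1]$, the map $\tau\mapsto U(\tau)$ has a non-random Lipschitz constant, so that part of the class is Donsker. Together, these two facts give asymptotic tightness on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{test}]
Choose $u\in C_c^\infty(-1,2)$ with $u(x)=x$ on $[0,1]$. For $s<3/2$ take $f(x)=h^{s-1/2}u((x-x_0)/h)$. Then $\|f\|_{s,2}\lesssim1$ by (\ref{scale}), and $\|f\|_2^2\asymp h^{2s}=\beta h^{2+(s-1/2)}$.

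For $s=3/2$ let $L=\lfloor\frac14\log_2(1/h)\rfloor$, $b_i=2^ih$ and $u_i(x)=b_iu((x-x_0)/b_i)$. Put
\[
f=L^{-1/2}\sum_{i=0}^{L-1}u_i,
\]
so that $\beta=L^{1/2}$. By (\ref{cs}) and (\ref{scale}), for $i\le i'$,
\[
|\langle u_i|u_{i'}\rangle_{3/2,2}|\le\|u_i\|_{5/4,2}\|u_{i'}\|_{7/4,2}\lesssim2^{-(i'-i)/4}.
\]
Hence $\|f\|_{3/2,2}\lesssim1$. Finally, $\|f\|_2^2\lesssim(2^Lh)^3\le h^{9/4}$.
\end{proof}

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bartl, D. and S. Mendelson (2023). A uniform Dvoretzky-Kiefer-Wolfowitz inequality. arXiv:2312.06442.
\item Birg\'e, L. and P. Massart (1993). Rates of convergence for minimum contrast estimators. \emph{Probability Theory and Related Fields} 97, 113--150.
\item Boedihardjo, M. T. (2024). Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666.
\item Chao, P. and E. Dobriban (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853, revised version.
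\item Gach, F. and B. M. P\"otscher (2011). Non-parametric maximum likelihood density estimation and simulation-based minimum distance estimators. arXiv:1012.3851, revision of September 2011.
\item Lions, J. L. and E. Magenes (1972). \emph{Non-Homogeneous Boundary Value Problems and Applications I}. Springer.
\item Nessyahu, H. and E. Tadmor (1992). The convergence rate of approximate solutions for nonlinear scalar conservation laws. \emph{SIAM Journal on Numerical Analysis} 29, 1505--1519.
\item Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. \emph{Probability Theory and Related Fields} 138, 411--449.
\item Nickl, R. and B. M. P\"otscher (2010). Efficient simulation-based minimum distance estimation and indirect inference. \emph{Mathematical Methods of Statistics} 19, 327--364.
\item Pakes, A. and D. Pollard (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica} 57, 1027--1057.
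\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}

\end{document}
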